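\documentclass[11pt]{article}
\usepackage{fullpage,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supn}[1]{\left\Vert #1\right\Vert_\infty}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\QED}{\hfill\ensuremath{\square}}

\title{Error Certificates for Local Glivenko-Cantelli\\
and a Converse to the Second Moment Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
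\maketitle

\begin{abstract}
The mean of a distribution on $\{0,1\}^\N$ can often be learned in sup norm
even when the empirical mean fails. We ask how much of this advantage survives
if the estimator must also report an error bound that is valid under every
distribution. Allowing arbitrary dependence between the coordinates, we show
that such a bound can tend to zero at $\mu$ if and only if $\mu$ is
Glivenko-Cantelli. On $\{0,1\}^d$, at every $\mu$, a certified estimator saves
at most a factor of order $\sqrt{\log d}$ in sample size over the empirical
mean (up to a constant in the error), and this is sharp. For pairwise
independent coordinates it improves the error by at most a constant factor.
We then determine the best certifiable error, up to universal constants, as a
capacity. The formula holds for every $\mu$ and every sample size when validity
is required for the laws $\nu\le2\mu$, and asymptotically for every Donsker
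$\mu$ when validity is required for all laws. It rests on a converse to the
second moment method: for any null distribution and any family of alternatives
with likelihood ratios at most $K$, the best untruncated second moment bound
gives the sample complexity of testing up to a factor $O(K)$.
\end{abstract}

\section{Introduction}

In the local Glivenko-Cantelli problem of \citet{CK}, one draws
$X^{(1)},\ldots,X^{(n)}$ independently from a law $\mu$ on $\{0,1\}^\N$ and
estimates its mean $p=p(\mu)$ in sup norm. The Empirical Mean Estimator (EME)
$\hat p=\frac1n\sum_iX^{(i)}$ has risk
\[
\Delta_n(\mu):=\E\supn{\hat p-p},
\]
and $\mu$ is called \emph{Glivenko-Cantelli} if $\Delta_n(\mu)\to0$. When the
coordinates may be dependent, this is the uniform law of large numbers for an
arbitrary countable class of events. For product measures with
$\frac12\ge p_j\downarrow0$, two functionals govern the problem:
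\[
T(p):=\sup_j\frac{\log(j+1)}{\log(1/p_j)},\qquad
S(p):=\sup_j\,p_j\log(j+1).
\]
Such a measure is Glivenko-Cantelli exactly when $T(p)<\infty$, and then
$\Delta_n$ is eventually of order $\sqrt{S(p)/n}$.

\citet{CKW} asked whether some other estimator can learn more measures, or learn
them faster. For families of product measures that decay and are closed under
reflections of the coordinates, they showed that nothing more can be learned.
They also proved a nearly matching minimax lower bound over classes defined by
$S$ and $T$. Some restriction is necessary. The same paper learns the measure
with $p\equiv\frac12$, which is not Glivenko-Cantelli, by first testing for it,
and \citet{DDH} showed that every countable family can be added to a learnable
one. Indeed, an estimator with the answer for $\mu$ built into it has no error
at $\mu$.

We place the restriction on the estimator and leave the measure arbitrary. The
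estimator may be tailored to $\mu$ in any way, but it has to state how accurate
it is, and the statement has to be trustworthy when the data come from another
law. Formally, a \emph{certified estimator} for a class $\calM$ of laws is a
measurable, possibly randomized, map from the sample to a pair $(\tilde p,r)$
such that
\[
\P_\nu\big(\supn{\tilde p-p(\nu)}\le r\big)\ge0.9
\qquad\text{for every }\nu\in\calM .
\]
The \emph{certifiable error} at $\mu\in\calM$ is
\[
\rho_n(\mu,\calM):=\inf\big\{\eps:\ \P_\mu(r\le\eps)\ge0.9
\text{ for some certified estimator for }\calM\big\}.
\]
We write $\rho_n(\mu)$ when $\calM$ consists of all laws, and
$\rho_n^\loc(\mu)$ when $\calM=\{\nu:\nu\le2\mu\}$. Clearly
$\rho^\loc_n\le\rho_n$. Both questions of \citet{CKW} now make sense for a
single measure. For which $\mu$ does $\rho_n(\mu)$ tend to zero, and how fast?

\paragraph{Our contributions.}
The measures with $\rho_n\to0$ are exactly the Glivenko-Cantelli ones. More
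precisely, the saving in sample size over the EME is at most the square root of
the Vapnik-Chervonenkis entropy (Theorem~\ref{thm:gc}), and this saving can
occur (Proposition~\ref{prp:sharp}). For pairwise independent coordinates the
EME is optimal among certified estimators, up to a universal constant, at every
measure and every sample size (Theorem~\ref{thm:pair}).

Our main result is a formula for the certifiable error under arbitrary
dependence (Theorem~\ref{thm:rate}). Up to universal constants, it gives
$\rho_n^\loc(\mu)$ for all $\mu$ and $n$, and the asymptotic size of
$\rho_n(\mu)$ for all Donsker $\mu$. It follows from a general theorem on
hypothesis testing (Theorem~\ref{thm:second}). The second moment method is the
standard way to prove that a test does not exist. We show that, for a simple
null and bounded likelihood ratios, it always proves the correct lower bound up
to a constant factor.

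\paragraph{Related work.}
\citet{BV} found the order of $\Delta_n$ for all product measures and all $n$,
and \citet{BCK} studied dependent coordinates. Estimators other than the EME,
without certificates, are considered by \citet{CKW}, \citet{DDH} and
\citet{HMS}. Data-dependent error bounds for the EME are classical
\citep{Kol}; the simple one we use adapts the block construction of
\citet{HulC}. The reduction from confidence sets to testing is also standard
\citep{Li,HN}.

The closest precedent for Theorem~\ref{thm:gc} is the work of \citet{GKK} on
testable learning. They use a birthday argument to relate a tester with $n$
samples to the Rademacher complexity at about $n^2$ samples. That idea already
yields the qualitative part of our theorem. What is new is the replacement of
$n^2$ by $n$ times the square root of the entropy. For this we borrow the
supersample of \citet{SZ} and the single-sample information bound of
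\citet{BZV}. Quadratic relations between testing and estimation in particular
nonparametric classes were observed by \citet{GP}.

Optimal testing rates at a given null are known for particular distances: total
variation \citep{Pan,VV,BW}, $\ell_t$ distances with $1\le t\le2$ \citep{CC},
and the sup norm for Poisson and multinomial counts \citep{KCG}. The last of
these is the nearest result to Theorem~\ref{thm:pair}. Each of these works
matches a lower bound with a test designed for the problem at hand. See
\citet{IS} for the second moment method and \citet{ABDL} for its use with
combinatorial families of Gaussian means. Converses to the second moment method
in terms of capacity are known for percolation on trees \citep{Lyo} and for
hitting probabilities of Markov chains \citep{BPP}. We do not know of an earlier
one for testing against an arbitrary family. Our proof combines the
log-concavity theorem of \citet{Pre} with an interpolation between sampling and
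Gaussian noise. The interpolation is in the spirit of the tensorization of the
``less noisy'' order on channels; see \citet{MP}.

\paragraph{Notation.}
Logarithms are natural and $[k]=\{1,\ldots,k\}$. The letters $c,C$ denote
positive universal constants, and $a\asymp b$ means $cb\le a\le Cb$. We regard
$\{0,1\}^d$ as a subset of $\{0,1\}^\N$ by appending zeros. Inner products of
functions are taken in $L_2(\mu)$, and $\nu(g)$ is the integral of $g$ under
$\nu$. Total variation distance $\TV$ takes values in $[0,1]$, and $I$ denotes
mutual information. By Jensen's inequality,
\begin{equation}\label{eq:mono}
\Delta_n\text{ is nonincreasing and }n\Delta_n\text{ is nondecreasing in }n .
\end{equation}
The \emph{entropy} of \citet{VC}, shifted by one, counts the distinct columns of
the data:
\[
h_n(\mu):=1+\E\log\big|\{(X_j^{(1)},\ldots,X_j^{(n)}):j\in\N\}\big| .
\]
It is nondecreasing and subadditive in $n$, and $h_n\le2n$. We call $\mu$
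\emph{Donsker} if the coordinate functions form a $\mu$-Donsker class, that is,
if $\sqrt n(\hat p-p)$ converges in law in $\ell_\infty$ to a tight Gaussian
limit.

A \emph{test} is a measurable function $\phi$ of the sample with values in
$[0,1]$, read as the probability of rejecting $\mu$. Its \emph{errors} against a
family $\calA$ are $\E_\mu\phi$ and $\sup_{\nu\in\calA}\E_\nu(1-\phi)$, and its
\emph{risk} is their sum. A law $\nu$ is \emph{$\eps$-far} if
$\supn{p(\nu)-p(\mu)}>\eps$. A \emph{prior} is a finitely supported probability
measure.

\section{Main Results}

We begin by comparing certified estimators with the EME.

\begin{theorem}[What can be certified]\label{thm:gc}
Let $n\in\N$.
\begin{enumerate}
\item[(a)] There is a statistic $r$ such that $(\hat p,r)$ is certified for all
laws and $\E_\mu r\le C(\Delta_n(\mu)+1/n)$ for every $\mu$.
\item[(b)] For every $\mu$, with
$n':=\big\lceil n\sqrt{h_{n^2}(\mu)}\,\big\rceil\le2n^2$,
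\[
c\Big(\Delta_{n'}(\mu)+\frac1n\Big)\le\rho_n(\mu)\le
C\Big(\Delta_n(\mu)+\frac1n\Big).
\]
\end{enumerate}
In particular, $\rho_n(\mu)\to0$ if and only if $\mu$ is Glivenko-Cantelli.
\end{theorem}

\paragraph{Remark.}
Whatever can be certified from $n$ samples, the EME achieves from $n'$ samples,
up to a constant in the error. On $\{0,1\}^d$ we have
$n'\le\lceil n\sqrt{1+\log d}\,\rceil$. The estimator of \citet{CKW} that learns
$p\equiv\frac12$ cannot be equipped with a vanishing certificate, and neither
can any other.

\medskip
The square root cannot be improved, as the classical problem of uniformity
testing shows.

\begin{proposition}[Sharpness]\label{prp:sharp}
Let $q\ge2$, let $U$ be uniform on $[q]$, and let $\mu$ be the law of
$(\one\{U\in A\})_{A\subseteq[q]}$ on $\{0,1\}^d$, where $d=2^q$. Then for all
$n$,
\[
\Delta_n(\mu)\asymp1\wedge\frac{(\log d)^{1/2}}{\sqrt n},\qquad
\rho_n(\mu)\asymp\Delta_{n'}(\mu)\asymp1\wedge\frac{(\log d)^{1/4}}{\sqrt n}.
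\]
\end{proposition}

A gain of this kind requires correlations.

\begin{theorem}[Instance optimality of the EME]\label{thm:pair}
If the coordinates of $\mu$ are pairwise independent, then for every $n$,
\[
\rho_n(\mu)\asymp\Delta_n(\mu)+\frac1n .
\]
If $\mu$ is a product measure, the same holds for $\rho_n(\mu,\calM)$, where
$\calM$ is the class of product measures.
\end{theorem}

For general $\mu$, then, the certifiable error is a different quantity from
$\Delta_n$, and we now identify it. For $u\in L_2(\mu)$ with $\mu(u)=0$, let
\[
\|u\|_*:=\sup_j|\ip{u,X_j}| .
\]
This is the distance by which the mean moves when $\mu$ is replaced by
$(1+u)\mu$. The \emph{energy} at level $t$ of a prior $\pi$ on such functions,
or on any inner product space, is
\[
W_t(\pi):=\iint e^{t\ip{u,u'}}\,d\pi(u)\,d\pi(u').
\]
Taking suprema over priors on mean-zero functions, define
\begin{align*}
\calE_n(\mu)&:=\sup\Big\{\min_{u\in\operatorname{supp}\pi}\|u\|_*:\
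W_n(\pi)\le2,\ \ |u|\le1\text{ for all }u\in\operatorname{supp}\pi\Big\},\\
\calE(\mu)&:=\sup\Big\{\min_{u\in\operatorname{supp}\pi}\|u\|_*:\
W_1(\pi)\le2\Big\}.
\end{align*}
The capacity of a set is the reciprocal of the least energy of a prior on it.
So $\calE(\mu)$ is the radius at which the capacity of the exterior of a
$\|\cdot\|_*$-ball falls below $\frac12$.

\begin{theorem}[The certifiable error]\label{thm:rate}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\mu$ and $n$,
\[
\tfrac12\,\calE_n(\mu)\le\rho_n^\loc(\mu)\le24\,\calE_n(\mu).
\]
Moreover, $\sqrt n\,\calE_n(\mu)$ increases to $\calE(\mu)\in[0,\infty]$.
\item[(b)] If $\mu$ is Donsker, then
\[
\tfrac12\,\calE(\mu)\le\liminf_{n\to\infty}\sqrt n\,\rho_n(\mu)
\le\limsup_{n\to\infty}\sqrt n\,\rho_n(\mu)\le24\,\calE(\mu).
\]
\end{enumerate}
\end{theorem}

\paragraph{Remark.}
The functional $\calE(\mu)^2$ extends $S(p)$ to dependent coordinates. Product
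measures with $T(p)<\infty$ are Donsker \citep{Dud}, so
Theorems~\ref{thm:pair} and~\ref{thm:rate} give $\calE(\mu)^2\asymp S(p)$ for
them. In general, $\calE(\mu)$ depends only on the covariance of $\mu$. Indeed,
$W_1(\pi)=\sum_k\|\int u^{\otimes k}d\pi\|^2/k!$, so projecting each $u$ onto
the closed span of the $X_j-p_j$ preserves $\|u\|_*$ and does not increase the
energy.

\paragraph{Remark.}
Part (b) needs some hypothesis on $\mu$. Let $G$ be a centered Gaussian sequence
with the covariance of $\mu$. By the Cameron-Martin formula, a prior with
$W_1\le2$ defines a random shift of $G$ whose law is within total variation
$\frac12$ of that of $G$. If all the shifts have sup norm at least $\eps$, then
thresholding the norm at $\eps/2$ has risk at most $4\E\supn G/\eps$. Hence
$\calE(\mu)\le8\E\supn G$. For the product measure with $p_j=1/\log(j+8)$ this
is finite, while $T(p)=\infty$. There $\rho_n^\loc=O(n^{-1/2})$, but $\rho_n$
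does not tend to zero.

\medskip
Theorem~\ref{thm:rate} is a consequence of the following result, which holds on
any sample space and does not involve a norm. Part (a) is the usual second
moment method, and part (b) is its converse.

\begin{theorem}[Converse to the second moment method]\label{thm:second}
Let $\mu$ be a probability measure on any measurable space, let $K\ge1$, and let
$\calA$ be any family of probability measures with $\nu\le K\mu$ for all
$\nu\in\calA$. Identify $\nu$ with $u=d\nu/d\mu-1$.
\begin{enumerate}
\item[(a)] If $W_n(\pi)\le2$ for some prior $\pi$ on $\calA$, then every test of
$\mu$ against $\calA$ from $n$ samples has risk at least $\frac12$.
\item[(b)] If $W_{n/(288K)}(\pi)>2$ for every prior $\pi$ on $\calA$, then some
test of $\mu$ against $\calA$ from $n$ samples has risk at most $\frac1{11}$.
\end{enumerate}
\end{theorem}

\paragraph{Remark.}
Up to a factor $O(K)$, the sample complexity of testing thus depends only on the
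inner products $\ip{u,u'}$. In particular, truncating the likelihood ratio or
conditioning on a typical event can improve the best second moment bound by no
more than this factor. If $\calA$ is finite and a group acts transitively on it
preserving the inner products, then the uniform prior is the best one, since
$W_t$ is a convex function of $\pi$.

The dependence on $K$ is optimal. For $K\ge2$ and small $\lambda$, take the
single alternative $\nu=(1-\lambda)\mu+\lambda\mu(\cdot\mid B)$ with
$\mu(B)=\lambda/(K-1)$. It has $\|u\|_2^2\asymp\lambda K$, yet detecting it takes
order $1/\lambda$ samples.

\medskip
The core of Theorem~\ref{thm:second} is its Gaussian counterpart, which needs no
boundedness. Let $\gamma$ be the standard Gaussian measure on $\R^D$, and let
$\Lambda_\theta(z)=e^{\ip{\theta,z}-\|\theta\|^2/2}$ be the density of
$\gamma_\theta=N(\theta,\mathrm{Id})$ with respect to $\gamma$.

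\begin{proposition}[Gaussian shifts]\label{prp:gauss}
Let $\pi$ be a prior on $\R^D$, and let
$\alpha=\int(\int\Lambda_\theta\,d\pi(\theta))^{1/2}d\gamma$ be the Hellinger
affinity between $\gamma$ and $\int\gamma_\theta\,d\pi(\theta)$. There is a set
$\Theta$ with $\pi(\Theta)\ge\alpha^2/8$ such that
\[
W_{1/4}\big(\pi(\cdot\mid\Theta)\big)\le256\,\alpha^{-6}.
\]
\end{proposition}

\paragraph{Open problems.}
We do not have a formula for $\rho_n(\mu)$ that holds for all $\mu$ at every
finite $n$. It would have to account for alternatives that are nearly singular
to $\mu$, which is how $T(p)$ enters in the product case. A second question is
the best constant in place of $\frac14$ in Proposition~\ref{prp:gauss}, if any
function of $\alpha$ is allowed on the right. Priors on orthogonal vectors of
equal length show that it is at most $\frac12$.

\section{Proofs}

The lemmas quoted below are collected in Section~\ref{sec:aux}.

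\subsection{Proof of Theorem \ref{thm:gc}}\label{sec:gc}

\paragraph{Step 1: A certificate for the EME.}
For $n<5$ take $r=1$. Otherwise let $b=\lfloor n/5\rfloor$, let
$\hat q^{\,0},\ldots,\hat q^{\,4}$ be the empirical means of five disjoint blocks
of size $b$, and put
\[
r_0=\max_{1\le i\le4}\supn{\hat q^{\,i}-\hat q^{\,0}}+\frac1b,\qquad
r=r_0+\supn{\hat p-\hat q^{\,0}}.
\]
Let the data have any law, with mean $p$. Condition on $\hat q^{\,0}$, fix
$a<\supn{\hat q^{\,0}-p}$, and choose $j$ with $|\hat q^{\,0}_j-p_j|>a$. A
binomial median is within $1$ of the mean \citep{KB}, so each of the events
$\hat q^{\,i}_j\le p_j+1/b$ and $\hat q^{\,i}_j\ge p_j-1/b$ has probability at
least $\frac12$. One of the two, determined by the sign of
$\hat q^{\,0}_j-p_j$, forces $r_0>a$. Hence $r_0\le a$ has conditional
probability at most $2^{-4}$. Letting $a$ increase gives
$\P(r_0<\supn{\hat q^{\,0}-p})\le\frac1{16}$, so $(\hat p,r)$ is certified.

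Since $n/b\le9$, \eqref{eq:mono} gives
$\E r\le6\Delta_b+\Delta_n+1/b\le C(\Delta_n+1/n)$. This proves (a). The upper
bound in (b) follows by Markov's inequality.

\paragraph{Step 2: Reduction to a testing problem.}
This step uses only that $n'\ge n$. With $c_0$ from Lemma~\ref{lem:pz}, fix
universal integers $k$ and $L$ such that
\[
\delta:=e^{-k/6}\le c_0/100,\qquad L\ge(100k/c_0)^2,
\]
and put $m=kn$ and $N=Ln'$. Lemma~\ref{lem:test}(c) gives $\rho_n\ge1/(8n)$. If
$N\Delta_N<1$, then $\Delta_{n'}<1/n$ by \eqref{eq:mono}, and we are done. So
assume $N\Delta_N\ge1$. As $\Delta_N\ge\Delta_{n'}/L$, it suffices to prove that
$\rho_n\ge\Delta_N/4$. If this fails, Lemma~\ref{lem:test}(b) provides a test
$\phi$ on $m$ samples with
\begin{equation}\label{eq:phi}
\E_\mu\phi\le\delta,\qquad
\E_\nu\phi\ge1-\delta\quad\text{for every $(\Delta_N/2)$-far }\nu .
\end{equation}
We contradict this by constructing a random law that is often far, but whose
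samples look like samples from $\mu$.

\paragraph{Step 3: A random law built from the error of the EME.}
Let $B=\lceil n^2/n'\rceil$. Since $n'\le2n^2$, we have $Ln^2\le NB\le3Ln^2$.
Draw an array $Z=(Z_{\ell,b})_{\ell\in[N],b\in[B]}$ of independent points from
$\mu$, and independent uniform indices $U=(U_1,\ldots,U_N)\in[B]^N$. The selected
points $Z_{\ell,U_\ell}$ form a sample of size $N$ from $\mu$. Let $\hat\mu$ be
their empirical measure and $\hat p$ its mean.

Group the coordinates $j$ according to their values on the whole array. There
are finitely many groups. For a group $g$ and a sign $\sigma$, let
\[
\Gamma_{g,\sigma}=\sup_{j\in g}\sigma(\hat p_j-p_j).
\]
Let $J$ be the first pair $(g,\sigma)$ that maximizes $\Gamma_{g,\sigma}$, so
that $\Gamma_J=\supn{\hat p-p}$. The conditional Shannon entropy of $J$ satisfies
\begin{equation}\label{eq:ent}
H(J\mid Z)\le h_{NB}\le3L\,h_{n^2}.
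\end{equation}
Define $\nu=\E[\hat\mu\mid Z,J]$. The value of $\hat p_j$ is the same for all $j$
in a group, so the supremum over a group commutes with this conditional
expectation. Therefore
\[
\supn{p(\nu)-p}\ge\E\big[\supn{\hat p-p}\,\big|\,Z,J\big].
\]
By Lemma~\ref{lem:pz}, $\nu$ is $(\Delta_N/2)$-far with probability at least
$c_0$.

\paragraph{Step 4: Its samples look like samples from $\mu$.}
To draw from $\nu$, choose $\ell$ uniformly, choose $b$ from the law of $U_\ell$
given $(Z,J)$, and output $Z_Y$ with $Y=(\ell,b)$. Let $Y_1,\ldots,Y_m$ be such
indices, independent of each other and of $U$ given $(Z,J)$.

We work conditionally on $Z$. Given $Y_{\le i}=(Y_1,\ldots,Y_i)$, the index
$Y_{i+1}$ consists of a uniform $\ell$ and a draw from the law of $U_\ell$ given
$Y_{\le i}$. The expected Kullback-Leibler divergence of this conditional law
from the uniform law on $[N]\times[B]$ is thus
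\[
\frac1N\sum_{\ell}I(U_\ell;Y_{\le i}\mid Z)
\le\frac1N\,I(U;Y_{\le i}\mid Z)
=\frac1N\,I(J;Y_{\le i}\mid Z)
\le\frac iN\,I(J;Y_1\mid Z).
\]
The first inequality holds because the $U_\ell$ are independent, and the last
because the $Y$'s are independent given $(Z,J)$. Using the independence of the
$U_\ell$ a second time,
\[
I(J;Y_1\mid Z)=\frac1N\sum_\ell I(J;U_\ell\mid Z)\le\frac{H(J\mid Z)}N .
\]
By the chain rule and \eqref{eq:ent}, the expected divergence of the law of
$Y_{\le m}$ given $Z$ from the uniform law is at most
\[
\frac{m^2H(J\mid Z)}{2N^2}
\le\frac{k^2n^2\cdot3L\,h_{n^2}}{2L^2n^2h_{n^2}}=\frac{3k^2}{2L}.
\]
By Pinsker's inequality, we may replace the $Y_i$ by uniform indices independent
of $Z$ at a cost of $k/\sqrt L$ in total variation. Uniform indices are distinct
except with probability $m^2/(2NB)\le k^2/(2L)$, and distinct indices yield a
sample with law $\mu^m$. So the law of $(Z_{Y_1},\ldots,Z_{Y_m})$ is within
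$c_0/50$ of $\mu^m$. Together with \eqref{eq:phi} and Step~3, this gives
\[
c_0(1-\delta)\le\E\,\phi(Z_{Y_1},\ldots,Z_{Y_m})\le\delta+c_0/50,
\]
a contradiction. This proves (b). The last assertion of the theorem follows from
(b), the bound $n'\le2n^2$, and \eqref{eq:mono}.
\QED

\subsection{Proof of Theorem \ref{thm:pair}}

The upper bound is part of Theorem~\ref{thm:gc}. For the lower bound, apply
Step~2 of Section~\ref{sec:gc} with $n$ in place of $n'$. Thus $N=Ln$, we may
assume $N\Delta_N\ge1$, and we must show that no test satisfies \eqref{eq:phi}.

Draw $N$ samples from $\mu$, with empirical mean $\hat p$, and apply $\phi$ to
the first $m$ of them. Let $E_j=\{|\hat p_j-p_j|>\Delta_N/2\}$. By
Lemma~\ref{lem:pz}, $\sum_j\P(E_j)\ge c_0$. Choose a finite set $F$ of
coordinates, each with $\P(E_j)>0$, such that
$a:=\sum_{j\in F}\P(E_j)\ge c_0/2$. Note that $0<p_j<1$ for $j\in F$.

Fix $j\in F$ and condition on $\hat p_j=x$, where $|x-p_j|>\Delta_N/2$. The
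first $m$ entries of column $j$ are then drawn without replacement from an urn
of $N$ bits with mean $x$. Given column $j$, the samples are independent, and the
$i$th has law $\mu(\cdot\mid X_j=X^{(i)}_j)$. By Lemma~\ref{lem:df}, the
conditional law of the first $m$ samples is within $2m/N\le\frac1{50}$ of
$\nu^m$, where
\[
\nu=x\,\mu(\cdot\mid X_j=1)+(1-x)\,\mu(\cdot\mid X_j=0).
\]
This $\nu$ is $(\Delta_N/2)$-far, so \eqref{eq:phi} gives
$\E[\phi\mid E_j]\ge1-\delta-\frac1{50}\ge\frac12$.

Let $V=\sum_{j\in F}\one_{E_j}$. The events $E_j$ are pairwise independent, so
$\E V^2\le a+a^2$. By the Cauchy-Schwarz inequality,
\[
\frac a2\le\E[V\phi]\le\sqrt{(a+a^2)\delta}.
\]
Thus $\delta\ge a/(4+4a)\ge c_0/12$, which is false.

If $\mu$ is a product measure, then so is every $\nu$ used here and in
Lemma~\ref{lem:test}(c). This proves the second assertion.
\QED

\subsection{Proof of Theorem \ref{thm:rate}}\label{sec:rate}

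We use Theorem~\ref{thm:second}, which is proved independently in the next
subsection.

\paragraph{Step 1: Part (a).}
The laws $\nu\le2\mu$ are exactly the measures $(1+u)\mu$ with $|u|\le1$ and
$\mu(u)=0$, and for them $\supn{p(\nu)-p}=\|u\|_*$. Let $\calA_\eps$ be the set
of such laws that are $\eps$-far.

If $\rho_n^\loc<\eps<\calE_n/2$, then Lemma~\ref{lem:test}(b) gives a test with
risk at most $0.3$ against $\calA_{2\eps}$. But $\calA_{2\eps}$ carries a prior
with $W_n\le2$, which contradicts Theorem~\ref{thm:second}(a). Hence
$\rho_n^\loc\ge\calE_n/2$.

Now let $\eps>24\calE_n$. No prior on $\calA_\eps$ has $W_{n/576}\le2$, because
dividing each $u$ by $24$ would then show that $\calE_n\ge\eps/24$. By
Theorem~\ref{thm:second}(b) with $K=2$, some test has risk at most $\frac1{11}$
against $\calA_\eps$. By Lemma~\ref{lem:test}(a), $\rho_n^\loc\le\eps$.

Rescaling shows that $\sqrt n\,\calE_n$ is the supremum defining $\calE$, with
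the added constraint $|u|\le\sqrt n$. So it is nondecreasing and at most $\calE$.
Take any prior with $W_1\le2$ and multiply each $u$ by $\lambda\in(0,1)$. By
Jensen's inequality the energy is now at most $2^{\lambda^2}<2$. Both the energy
and $\|\cdot\|_*$ are continuous in $L_2(\mu)$. We may therefore replace the
finitely many functions by bounded mean-zero ones, keeping the energy below $2$
and changing $\|\cdot\|_*$ as little as we like. Letting $\lambda\uparrow1$ shows
that $\sqrt n\,\calE_n\to\calE$.

\paragraph{Step 2: A test against all laws.}
The lower bound in (b) follows from (a), since $\rho_n\ge\rho_n^\loc$. For the
upper bound we may assume $\calE<\infty$. Fix $\eta>0$.

A bounded Donsker class is totally bounded in $L_2(\mu)$, and its empirical
process is asymptotically equicontinuous \citep[Section~2.1]{vdVW}. So there are
$\tau\in(0,\eta^2/100]$, a finite set $F\subset\N$, and a map $j\mapsto j'\in F$
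such that the functions $g_j=X_j-X_{j'}$ satisfy $\mu(|g_j|)\le\tau$ and
\[
\limsup_{n\to\infty}\P_\mu\Big(\sup_j|\hat\mu(g_j)-\mu(g_j)|>\eta/\sqrt n\Big)
\le\frac1{500}.
\]
Here $\hat\mu$ is the empirical measure of the $n$ samples. The class
$\{|g_j|\}$ is again Donsker \citep[Section~2.10]{vdVW}, so it obeys the uniform
law of large numbers.

A subscript $F$ will denote the marginal on $\{0,1\}^F$. Put
$\eps_n=(24\calE+\eta)/\sqrt n$. Functions of the coordinates in $F$ are
admissible in the definition of $\calE_n(\mu)$, so
$24\calE_n(\mu_F)\le24\calE_n(\mu)<\eps_n$. By Step~1 there is a test $\psi$,
using only these coordinates, with risk at most $\frac1{11}$ against the
$\eps_n$-far laws on $\{0,1\}^F$ that are at most $2\mu_F$. We reject if any of
the following occurs:
\begin{enumerate}
\item[(i)] $\sup_j\hat\mu(|g_j|)>2\tau$;
\item[(ii)] $\sup_j|\hat\mu(g_j)-\mu(g_j)|>\eta/\sqrt n$;
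\item[(iii)] $\hat\mu_F(x)>\frac32\mu_F(x)$ for some $x\in\{0,1\}^F$;
\item[(iv)] $\psi$ rejects.
\end{enumerate}
Under $\mu$, the probabilities of (i) and (iii) tend to zero. So we reject with
probability at most $\frac1{500}+\frac1{11}+o(1)$, which is below $0.1$ for large
$n$.

\paragraph{Step 3: Its power.}
Let $\nu$ be any law that is $((24\calE+4\eta)/\sqrt n)$-far. We show that it is
rejected with probability at least $0.9$ once $n$ exceeds a threshold that does
not depend on $\nu$.

If $\nu(|g_j|)>3\tau$ for some $j$, then (i) has probability at least
$1-e^{-2n\tau^2}$ by Hoeffding's inequality. Otherwise every $g_j$ has variance
at most $3\tau$ under $\nu$. If in addition $|\nu(g_j)-\mu(g_j)|>2\eta/\sqrt n$
for some $j$, then (ii) has probability at least $1-3\tau/\eta^2\ge0.97$ by
Chebyshev's inequality.

In the remaining case, $\nu_F$ is $(\eps_n+\eta/\sqrt n)$-far from $\mu_F$. A
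single observation outside the support of $\mu_F$ triggers (iii). If $\nu_F$
puts mass at least $3/n$ there, this has probability at least $1-e^{-3}$.
Otherwise, let $\nu'$ be $\nu_F$ conditioned on the support of $\mu_F$. Its mean
is within $3/n$ of that of $\nu_F$, so $\nu'$ is $\eps_n$-far for large $n$.
Given that all observations fall in the support, they are independent with law
$\nu'$. If $\nu'\le2\mu_F$, then (iv) has conditional probability at least
$\frac{10}{11}$. If not, then (iii) has conditional probability at least
$1-e^{-n\kappa^2/2}$, where $\kappa$ is the smallest positive mass of $\mu_F$.

By Lemma~\ref{lem:test}(a), $\sqrt n\,\rho_n\le24\calE+4\eta$ for all large $n$.
Since $\eta$ was arbitrary, (b) follows.
\QED

\subsection{Proof of Theorem \ref{thm:second}}

For a prior $\pi$, write $\nu_\pi^n=\int\nu^n\,d\pi(\nu)$. Since
$1+\ip{u,u'}\ge0$,
\[
1+\chi^2(\nu_\pi^n\,\Vert\,\mu^n)
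=\iint(1+\ip{u,u'})^n\,d\pi\,d\pi\le W_n(\pi).
\]
If $W_n(\pi)\le2$, then $\TV(\nu_\pi^n,\mu^n)\le\frac12\sqrt{\chi^2}\le\frac12$.
This proves (a).

For (b), suppose that every test has risk greater than $\frac1{11}$. We will find
a prior of small energy. By Lemma~\ref{lem:kraft} there is a prior $\pi$, with
weights $\pi_i$ on $u_1,\ldots,u_M$, such that
$1-\TV(\nu_\pi^n,\mu^n)\ge\frac1{12}$. Let $\alpha_k$ be the Hellinger affinity
between $\nu_\pi^k$ and $\mu^k$. Affinity is at least $1-\TV$ and is
nonincreasing in $k$. Hence $\alpha_k\ge\frac1{12}$ for all $k\le n$.

\paragraph{Step 1: A hybrid experiment.}
Let $(\xi_s)$ be a standard Brownian motion in the span of the $u_i$, let
$(\Pi_t)$ be a Poisson process of rate one, and let $X^{(1)},X^{(2)},\ldots$ have
law $\mu$, all independent. Put
\[
f_i(s,t)=\pi_i\,e^{\ip{u_i,\xi_s}-s\|u_i\|_2^2/2}
\prod_{\ell\le\Pi_t}\big(1+u_i(X^{(\ell)})\big),\qquad
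f=\sum_if_i,\qquad\Psi(s,t)=\E\sqrt{f(s,t)}.
\]
Thus $f$ is the likelihood ratio of an experiment in which $u$ is observed both
in Gaussian noise for time $s$ and through a Poisson number of samples. In
particular $\E f=1$. Let $\bar u=\sum_if_iu_i/f$ be the posterior mean, with
$\bar u=0$ when $f=0$. Then $\mu(\bar u)=0$ and $0\le1+\bar u\le K$.

By Markov's inequality $\P(\Pi_{n/2}\le n)\ge\frac12$, so
\begin{equation}\label{eq:start}
\Psi(0,n/2)=\E\,\alpha_{\Pi_{n/2}}\ge\tfrac1{24}.
\end{equation}

\paragraph{Step 2: Exchanging samples for Gaussian observations.}
For fixed $t$ we have $df=f\ip{\bar u,d\xi_s}$. It\^o's formula gives
\[
\partial_s\Psi=-\tfrac18\,\E\big[\sqrt f\,\|\bar u\|_2^2\big].
\]
The stochastic integral in that formula has mean zero, because
$\E[f\|\bar u\|_2^2]\le K$. For fixed $s$, each arrival of the Poisson process
multiplies $f$ by $1+\bar u(X)$, where $X\sim\mu$ is fresh. Therefore
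\[
\partial_t\Psi=\E\Big[\sqrt f\,\big(\mu(\sqrt{1+\bar u})-1\big)\Big]
=-\tfrac12\,\E\Big[\sqrt f\,\big\|\sqrt{1+\bar u}-1\big\|_2^2\Big].
\]
The integrands in both derivatives are continuous in probability as functions of
$(s,t)$ and bounded in $L_2$. So $\Psi$ is continuously differentiable. Pointwise,
\[
\big(\sqrt{1+\bar u}-1\big)^2=\frac{\bar u^2}{(\sqrt{1+\bar u}+1)^2}
\ge\frac{\bar u^2}{4K}.
\]
The same $f$ and $\bar u$ appear in both derivatives, so
$\frac1K\partial_s\Psi-\partial_t\Psi\ge0$. Hence
$x\mapsto\Psi(x/K,\,n/2-x)$ is nondecreasing on $[0,n/2]$. By \eqref{eq:start},
\[
\Psi(s_0,0)\ge\tfrac1{24},\qquad\text{where } s_0=\frac n{2K}.
\]

\paragraph{Step 3: A prior of small energy.}
The number $\Psi(s_0,0)$ is the affinity $\alpha$ of
Proposition~\ref{prp:gauss} for the vectors $\theta_i=\sqrt{s_0}\,u_i$. The
proposition yields a prior $\pi'$ on $\{u_1,\ldots,u_M\}$ with
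\[
W_{s_0/4}(\pi')\le256\cdot24^6<2^{36}.
\]
By Jensen's inequality, $W_{\lambda t}\le W_t^{\lambda}$ for $\lambda\in[0,1]$.
Taking $\lambda=\frac1{36}$ gives $W_{n/(288K)}(\pi')\le2$, contrary to the
hypothesis of (b).
\QED

\subsection{Proof of Proposition \ref{prp:sharp}}

For laws carried by the support of $\mu$, the sup distance between the means is
the total variation distance between the corresponding laws on $[q]$. Hence
$\Delta_n=\frac q{2n}\E|\mathrm{Bin}(n,1/q)-n/q|$. This is of order
$1\wedge\sqrt{q/n}$ by the estimates of the binomial mean absolute deviation in
\citet{BK}. Since $h_{n^2}\le1+q$, we have $n'\le Cn\sqrt q$, and
Theorem~\ref{thm:gc} gives
\[
\rho_n\ge c\,\Delta_{n'},\qquad\Delta_{n'}\ge c\,(1\wedge q^{1/4}/\sqrt n).
\]

Conversely, for every $\eps\in(0,1)$, the uniform law on $[q]$ can be tested
against all laws at total variation distance more than $\eps$, with both errors
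at most $0.1$, from $C\sqrt q/\eps^2$ samples \citep{Pan,VV}. Use this test, and
also reject if some observation lies outside the support of $\mu$. As in Step~3
of Section~\ref{sec:rate}, both errors are then at most $0.1$ against all
$(\eps+3/n)$-far laws. Lemma~\ref{lem:test}(a) and the trivial bound
$\rho_n\le1$ give $\rho_n\le C(1\wedge q^{1/4}/\sqrt n)$.
\QED

\subsection{Proof of Proposition \ref{prp:gauss}}

Consider the likelihood ratio of the prior at half strength, and one of its
sublevel sets:
\[
g=\int\Lambda_{\theta/2}\,d\pi(\theta),\qquad A=\{z:g(z)\le4/\alpha^2\}.
\]
The function $g$ is convex, so $A$ is convex. By Markov's inequality,
$\gamma(A^c)\le\alpha^2/4$. Split the integral defining $\alpha$ over $A$ and
$A^c$, and apply the Cauchy-Schwarz inequality to each part:
\[
\alpha\le\Big(\int\gamma_\theta(A)\,d\pi(\theta)\Big)^{1/2}+\gamma(A^c)^{1/2}.
\]
With $\beta=\alpha^2/8$, this gives $\int\gamma_\theta(A)\,d\pi\ge2\beta$. So the
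set $\Theta=\{\theta:\gamma_\theta(A)\ge\beta\}$ has $\pi(\Theta)\ge\beta$.

The function $\theta\mapsto\gamma_\theta(A)$ is the convolution of two
log-concave functions, and is therefore log-concave \citep{Pre}. Consequently
\begin{equation}\label{eq:mid}
\gamma_{(\theta+\theta')/2}(A)\ge\beta
\qquad\text{for all }\theta,\theta'\in\Theta .
\end{equation}
This holds for every pair, including the rare pairs with a large inner product
that dominate the energy.

Let $g_\Theta=\int_\Theta\Lambda_{\theta/2}\,d\pi(\theta)$, so that
$g_\Theta\le g$. We have the identity
$\Lambda_{\theta/2}\Lambda_{\theta'/2}
=e^{\ip{\theta,\theta'}/4}\Lambda_{(\theta+\theta')/2}$. Together with
\eqref{eq:mid}, it gives
\[
\int_Ag_\Theta^2\,d\gamma
=\iint_{\Theta\times\Theta}e^{\ip{\theta,\theta'}/4}\,
\gamma_{(\theta+\theta')/2}(A)\,d\pi\,d\pi
\ge\beta\,\pi(\Theta)^2\,W_{1/4}\big(\pi(\cdot\mid\Theta)\big).
\]
On the other hand, $g_\Theta\le4/\alpha^2$ on $A$ and
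$\int g_\Theta\,d\gamma=\pi(\Theta)$. So the left side is at most
$4\pi(\Theta)/\alpha^2$. It follows that
\[
W_{1/4}\big(\pi(\cdot\mid\Theta)\big)\le\frac4{\alpha^2\beta\,\pi(\Theta)}
\le\frac4{\alpha^2\beta^2}=\frac{256}{\alpha^6}.
\]
\QED

\subsection{Auxiliary lemmas}\label{sec:aux}

\begin{lemma}[Certificates and tests]\label{lem:test}
Let $\mu\in\calM$ and $\rho_n=\rho_n(\mu,\calM)$.
\begin{enumerate}
\item[(a)] If a test on $n$ samples has both errors at most $0.1$ against the
$\eps$-far laws in $\calM$, then $\rho_n\le\eps$.
\item[(b)] Suppose $\rho_n<\eps$. Then against the $2\eps$-far laws in $\calM$
there is a test on $n$ samples with risk at most $0.3$ and, for each $k$, a test
on $kn$ samples with both errors at most $e^{-k/6}$.
\item[(c)] If $\calM$ is the class of all laws, or of all product measures, then
$\rho_n\ge1/(8n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Output $(p(\mu),\eps)$ if the test accepts and $(p(\mu),1)$ if it rejects.

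(b) Take a certified estimator with $\P_\mu(r\le\eps)\ge0.9$, and accept when
$r\le\eps$ and $\supn{\tilde p-p(\mu)}\le\eps$. Under $\mu$ this has probability
at least $0.8$. Under a $2\eps$-far $\nu\in\calM$, acceptance implies
$\supn{\tilde p-p(\nu)}>r$, so it has probability at most $0.1$. For $kn$
samples, take a majority over $k$ blocks and apply Hoeffding's inequality.

(c) Obtain $\nu$ from $\mu$ by overwriting the first coordinate, with probability
$1/(2n)$, by the bit farther from $p_1$. Then $\nu\in\calM$, the means differ by
at least $1/(4n)$, and $\TV(\nu^n,\mu^n)\le\frac12$. So no test has risk at most
$0.3$ against $\nu$, and the claim follows from (b).
\end{proof}

\begin{lemma}\label{lem:pz}
There is a universal $c_0\in(0,1]$ with the following property. Let $\hat p$ be
the EME from $N$ samples, and suppose that $N\Delta_N\ge1$. Then any conditional
expectation $D$ of $\supn{\hat p-p}$ satisfies $\P(D>\Delta_N/2)\ge c_0$.
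\end{lemma}

\begin{proof}
Let $R=N\supn{\hat p-p}$. This is the norm of a sum of independent centered
vectors of norm at most $1$. The Hoffmann-J{\o}rgensen inequality
\citep[Theorem~6.20]{LT}, applied to finitely many coordinates and extended by
monotone convergence, gives $\E R^2\le C(\E R+1)^2\le4C(\E R)^2$. Thus
$\E D=\Delta_N$ and $\E D^2\le4C\Delta_N^2$. Now apply the Paley-Zygmund
inequality.
\end{proof}

\begin{lemma}[\citealp{DF}, Theorem 4]\label{lem:df}
For an urn containing $N$ balls of two colors, the laws of the color sequences
of $m\le N$ draws with and without replacement are within total variation
distance $2m/N$.
\end{lemma}

\begin{lemma}[Le Cam; see \citealp{Kra}]\label{lem:kraft}
If every $\nu\in\calA$ is absolutely continuous with respect to $\mu$, then the
infimum of the risk of tests of $\mu$ against $\calA$ from $n$ samples equals
\[
\sup_\pi\Big(1-\TV\Big(\mu^n,\int\nu^n\,d\pi(\nu)\Big)\Big),
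\]
where the supremum is over finitely supported priors on $\calA$.
\end{lemma}

\end{document}
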